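\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Cg}{\mathcal{C}_{\mathrm{gr}}}
\newcommand{\Pen}{\mathrm{Pen}}
\newcommand{\Pg}{\mathrm{Pen}_{\mathrm{gr}}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\beps}{\boldsymbol{\epsilon}}

\begin{document}

\title{Additive Models with a Group $\ell_0$ Constraint:\\ A Short Proof of the Prediction Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
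Hazimeh, Mazumder and Radchenko bounded the prediction error of the estimator that fits an additive model under a Group $\ell_0$ constraint and a Sobolev roughness penalty. Their proof relies on chaining and on entropy estimates for Sobolev classes. We give a short, self-contained proof of their theorem from Taylor's formula, the Cauchy--Schwarz inequality and the chi-square moment generating function. The argument also gives a better bound. With $k$ out of $q$ components active, each of smoothness $m$ and bounded roughness, the estimator attains the rate $k[n^{-2m/(2m+1)}+\log(eq/k)/n]$ for every fixed design.
\end{abstract}

\section{Introduction}

A sparse additive model represents a regression function of $q$ covariates as a sum of a few smooth univariate functions. One way to fit it is to limit the number of nonzero components and penalize their roughness. Hazimeh, Mazumder and Radchenko~\cite{HMR} developed algorithms and statistical theory for such Group $\ell_0$ estimators. This paper concerns the principal theorem of their statistical analysis, which gives two prediction error bounds for the nonparametric additive model.\footnote{This is Theorem~6, in Section~5.2 of~\cite{HMR}. We follow the numbering of the arXiv version. The algorithmic results and the linear model bounds of~\cite{HMR} are not treated here.} The first bound holds for any design, but grows faster than linearly in the number $k$ of components. The second is linear in $k$, but involves a compatibility constant of the design.

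\smallskip

\noindent\textbf{Existing proofs.} The difficulty lies in bounding the inner product between the noise and a sparse additive function, uniformly over all such functions. In~\cite{HMR}, this is done by a chaining inequality~\cite[Corollary~8.3]{vdG} and an entropy bound for sums of Sobolev functions. The entropy bound in turn uses the Sobolev embedding theorem, an interpolation inequality, the Birman--Solomjak theorem~\cite{BS}, and covering numbers of two finite-dimensional balls. We know of no other proof of the theorem.

Analyses of Group Lasso-type estimators~\cite{MGB,KY,RWY,TZ} bound the noise one component at a time, and their fast rates require a compatibility or independence condition. Conditions on the design also appear in recent bounds that are linear in the number of components of a non-sparse model~\cite{ST,FGL}. Suzuki~\cite{Suzuki} obtained optimal rates without a restricted eigenvalue condition, but for a different, Bayesian estimator.

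\smallskip

\noindent\textbf{Our approach.} The proof has two steps. First, fix a list of covariates and measure roughness by a sum of \emph{squared} seminorms. The relevant supremum is then a quadratic form in the noise, with eigenvalues in $[0,1]$. Its tail is controlled by its trace, and Taylor's formula bounds the trace. Second, cut the rougher components of an additive function into equal pieces. This at most doubles the number of terms, and it makes the sum of squared seminorms as small as if the roughness had been spread evenly. A union bound over lists of covariates, with repetitions allowed, finishes the argument.

The ingredients have precedents. The quadratic form is given by the hat matrix of an additive smoothing spline, whose trace is the usual degrees of freedom~\cite{BHT}. Bounding the local complexity of a single kernel class by the Cauchy--Schwarz inequality is a method of Mendelson~\cite{Men}, and such bounds are applied componentwise in~\cite{KY,RWY}. Piecewise polynomial approximation also underlies~\cite{BS}. Separating a low-dimensional projection of the noise from the remainder is familiar from work on the Lasso~\cite{DHL}. The cutting step is a deterministic relative of Maurey's empirical method~\cite{Pisier}, and it can be read as rounding the weights in the quadratic reformulation of the COSSO penalty~\cite{LZ}. The passage from the noise bound to the error bounds is standard and follows~\cite{HMR}.

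\smallskip

\noindent\textbf{Contributions.}
\begin{itemize}
\item We prove both bounds of~\cite[Theorem~6]{HMR}, with the same assumptions, ranges of the tuning parameter and probabilities. The proof has explicit constants and uses no chaining, entropy bounds or kernel eigenvalue estimates.
\item The same argument removes the factor $k^{1/(2m+1)}$ from the first bound. It also permits a tuning parameter that does not depend on $k$, $q$ or the confidence level.
\end{itemize}

\noindent\textbf{Organization.} Section~\ref{sec:problem} defines the model and the estimator. Section~\ref{sec:theory} states and discusses the error bounds. Appendix~\ref{sec:proofs} contains the complete proofs.

\smallskip

\noindent\textbf{Notation.} We write $[q]=\{1,\dots,q\}$. For $\mathbf{u},\bv\in\RR^n$, we set $(\mathbf{u},\bv)_n=\mathbf{u}^\top\bv/n$ and $\|\bv\|_n=\|\bv\|_2/\sqrt n$. The norm of $L_2[0,1]$ is $\|\cdot\|_{L_2}$. As in~\cite{HMR}, the smoothness $m\ge1$ is a fixed integer on which constants may depend, and $\lesssim$ denotes an inequality up to such a constant. We put
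\[
r_n=n^{-m/(2m+1)}\qquad\text{and}\qquad\alpha=1/(4m+2).
\]

\section{Optimization problem considered}\label{sec:problem}

Let $\C$ be the Sobolev space of functions $g:[0,1]\to\RR$ for which $g^{(m-1)}$ is absolutely continuous and $\Pen(g):=\|g^{(m)}\|_{L_2}$ is finite. Let $\Cg$ consist of the functions $f(\mathbf{x})=\sum_{j=1}^q f_j(x_j)$ with all $f_j\in\C$. Each $f\in\Cg$ comes with a choice of components, and differences are taken componentwise.\footnote{Linear identifiability restrictions, such as centering, may be imposed on the components throughout. The proofs are unaffected, because Lemma~\ref{lem:unif} holds for all representations.} The design points $x_{ij}\in[0,1]$, for $i\in[n]$ and $j\in[q]$, are deterministic and arbitrary. Define
\[
\bff_j=\big(f_j(x_{ij})\big)_{i\in[n]},\qquad \bff=\sum_{j=1}^q\bff_j,\qquad G(f)=\sum_{j=1}^q\mathbf{1}(\bff_j\ne\mathbf{0}),\qquad \Pg(f)=\sum_{j=1}^q\Pen(f_j).
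\]
We observe $\by=\bff^*+\beps$, where $f^*\in\Cg$ and $\beps\sim N(\mathbf{0},\sigma^2\mathbf{I}_n)$ with $\sigma>0$. Throughout, $k$ is a positive integer with $k\ge G(f^*)$, and $\widehat f$ is any global solution of
\begin{equation}\label{eq:problem}
\min_{f\in\Cg}~~\|\by-\bff\|_n^2+\lambda_n\Pg(f)\qquad\text{s.t.}\qquad G(f)\le k.
\end{equation}

\section{Statistical Theory}\label{sec:theory}

We first recall the compatibility constant of~\cite{HMR}.

\begin{definition}\label{def:psi}
For a positive integer $s$ and $\xi\in(1,\infty]$, let $A_{s,\xi}$ be the set of $f\in\Cg$ such that
\[
G(f)\le s,\qquad \sum_{j=1}^q\|\bff_j\|_n\ne0,\qquad 2r_n\Pg(f)\le(\xi-1)\sum_{j=1}^q\|\bff_j\|_n,
\]
and let $\psi(s,\xi)=\inf_{f\in A_{s,\xi}}\sqrt s\,\|\bff\|_n\big/\sum_{j=1}^q\|\bff_j\|_n$.
\end{definition}

We use the conventions $\inf\emptyset=\infty$, $1/\infty=0$ and $1/0=\infty$. The following is the theorem to be proved.

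\begin{thm}[Hazimeh, Mazumder and Radchenko~\cite{HMR}]\label{thm:main}
There is a universal constant $c_1$ such that, if $\lambda_n\ge c_1\sigma\big[k^{2\alpha}r_n^2+k^\alpha r_n\sqrt{\log(eq/k)/n}\big]$, then with probability at least $1-(k/q)^k$,
\begin{equation}\label{eq:first}
\|\widehat\bff-\bff^*\|_n^2\lesssim\sigma^2k\Big[k^{2\alpha}r_n^2+\frac{\log(eq/k)}{n}\Big]+\lambda_n\Pg(f^*).
\end{equation}
For each $\xi\in(1,\infty]$ there is a finite constant $c_2=c_2(\xi)$ such that, if $\lambda_n\ge c_2\sigma\big[r_n^2+r_n\sqrt{\log(q)/n}\big]$, then with probability at least $1-1/q$,
\begin{equation}\label{eq:second}
\|\widehat\bff-\bff^*\|_n^2\lesssim\sigma^2k\Big[r_n^2+\frac{\log(q)}{n}\Big]\big[\psi(2k,\xi)\big]^{-2}+\lambda_n\Pg(f^*).
\end{equation}
\end{thm}

Our argument produces bound~\eqref{eq:first} in the following stronger form.

\begin{thm}\label{thm:sharp}
Let $k\le q$ and $\delta\in(0,1]$. If $\lambda_n\ge16\sigma r_n^2$, then with probability at least $1-\delta$,
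\begin{equation}\label{eq:sharp}
\|\widehat\bff-\bff^*\|_n^2\le256\,\sigma^2\Big[mkr_n^2+\frac{k\log(eq/k)+\log(1/\delta)}{n}\Big]+4\lambda_n\Pg(f^*).
\end{equation}
\end{thm}

\begin{remark}
Suppose that $\Pg(f^*)\lesssim\sigma k$, and take $\lambda_n=16\sigma r_n^2$. For every design, Theorem~\ref{thm:sharp} gives the rate
\[
\sigma^2k\Big[r_n^2+\frac{\log(eq/k)}{n}\Big].
\]
This has the form of the minimax rate found in~\cite{RWY} for independent covariates. When $q=k$ and $m=2$, it is of order $kn^{-4/5}$, whereas~\eqref{eq:first} gives $k^{6/5}n^{-4/5}$.
\end{remark}

\begin{remark}
In Theorem~\ref{thm:sharp}, a single value of $\lambda_n$ serves all confidence levels. For convex penalties, Bellec, Lecu\'e and Tsybakov~\cite[Proposition~3.1]{BLT} achieve this by attaching the deviation term to the prediction norm rather than to the penalty. Lemma~\ref{lem:unif} below follows that idea and treats the cost of the union bound in the same way.
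\end{remark}

\section{Concluding Remarks}

For linear models, the Group $\ell_0$ prediction bound in~\cite{HMR} comes from a chi-square bound on each support and a union bound over supports. The same plan turns out to suffice for additive models, with a smoothing matrix in place of a projection and lists with repetitions in place of supports. Our argument uses the fact that $\Pen^2$ is a quadratic form, so it does not directly cover total variation penalties.

\appendix
\numberwithin{equation}{section}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:sharp}}

The noise enters only through the next lemma, whose proof is in Section~\ref{sec:unif}.

\begin{lem}\label{lem:unif}
For a positive integer $s$ and $\delta\in(0,1]$, define $\rho>0$ by
\[
\rho^2=2mr_n^2+\frac{\log(e+eq/s)}{n}+\frac{\log(1/\delta)}{sn}.
\]
With probability at least $1-\delta$, every $f\in\Cg$ with $G(f)\le s$ satisfies
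\[
(\beps,\bff)_n\le4\sigma\rho\sqrt s\,\|\bff\|_n+8\sigma r_n^2\,\Pg(f).
\]
\end{lem}

Let $h=\widehat f-f^*$, so that $G(h)\le2k$. Comparing the objective in~\eqref{eq:problem} at $\widehat f$ and $f^*$, and using $\Pg(h)\le\Pg(\widehat f)+\Pg(f^*)$, we obtain
\begin{equation}\label{eq:basic}
\|\bh\|_n^2+\lambda_n\Pg(h)\le2(\beps,\bh)_n+2\lambda_n\Pg(f^*).
\end{equation}
We will also use the following consequence of $\kappa t\le(\kappa^2+t^2)/2$:
\begin{equation}\label{eq:quad}
t^2\le\kappa t+c\quad\Longrightarrow\quad t^2\le\kappa^2+2c.
\end{equation}

\noindent\textbf{Proof of inequalities~\eqref{eq:sharp} and~\eqref{eq:first}.} Apply Lemma~\ref{lem:unif} to $h$ with $s=2k$. Since $\lambda_n\ge16\sigma r_n^2$, inequality~\eqref{eq:basic} gives
\[
\|\bh\|_n^2\le8\sigma\rho\sqrt{2k}\,\|\bh\|_n+2\lambda_n\Pg(f^*).
\]
By~\eqref{eq:quad}, $\|\bh\|_n^2\le128\sigma^2k\rho^2+4\lambda_n\Pg(f^*)$. This implies~\eqref{eq:sharp}, because $\log(e+eq/(2k))\le2\log(eq/k)$ for $k\le q$. Taking $\delta=(k/q)^k$ and noting that $k^{2\alpha}\ge1$, we get~\eqref{eq:first} with $c_1=16$. (For $k>q$, the claim about~\eqref{eq:first} is vacuous.)

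\medskip

\noindent\textbf{Proof of inequality~\eqref{eq:second}.} We may assume that $\psi(2k,\xi)>0$. Take $s=1$ and $\delta=1/q$ in Lemma~\ref{lem:unif}. As $1/n\le r_n^2$, we have $\rho^2\le4m[r_n^2+\log(q)/n]$. The choice $c_2=16+32\sqrt m/(\xi-1)$ therefore ensures that $\lambda_n\ge16\sigma r_n^2+16\sigma\rho r_n/(\xi-1)$. Applying the lemma to each component $h_j$, summing over $j$ and substituting into~\eqref{eq:basic}, we find
\[
\|\bh\|_n^2\le8\sigma\rho\Big[\sum_{j=1}^q\|\bh_j\|_n-\frac{2r_n}{\xi-1}\Pg(h)\Big]+2\lambda_n\Pg(f^*).
\]
If the bracket is not positive, then~\eqref{eq:second} is immediate. Otherwise $h\in A_{2k,\xi}$, so the bracket is at most $\sqrt{2k}\,\|\bh\|_n/\psi(2k,\xi)$. Then~\eqref{eq:quad} yields
\[
\|\bh\|_n^2\le128\sigma^2k\rho^2\big[\psi(2k,\xi)\big]^{-2}+4\lambda_n\Pg(f^*),
\]
which implies~\eqref{eq:second}. \qed

\subsection{Proof of Lemma~\ref{lem:unif}}\label{sec:unif}

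Set $\bz=\beps/\sigma$ and $N=\lceil n^{1/(2m+1)}\rceil$, so that $n\le N^{2m+1}$ and $N\le2nr_n^2$. The next lemma handles a fixed list of covariates and is proved in Section~\ref{sec:list}.

\begin{lem}\label{lem:list}
Fix $j_1,\dots,j_d\in[q]$, not necessarily distinct, and $b\ge mN$. For $g=(g_1,\dots,g_d)\in\C^d$, let $Tg\in\RR^n$ have entries $(Tg)_i=\sum_{l=1}^dg_l(x_{ij_l})$. With probability at least $1-e^{-db}$,
\[
(\bz^\top Tg)^2\le8d\Big[b\,\|Tg\|_2^2+N^2\sum_{l=1}^d\Pen(g_l)^2\Big]\qquad\text{for all }g\in\C^d.
\]
\end{lem}

Take $d=2s$ and $b=n\rho^2\ge mN$. The number of lists $j_1\le\dots\le j_{2s}$ in $[q]$ is $\binom{q+2s-1}{2s}\le(e+eq/s)^{2s}$. Hence, the conclusion of Lemma~\ref{lem:list} holds for all of them outside an event of probability at most $(e+eq/s)^{2s}e^{-2sb}\le\delta$. We work outside this event.

Let $G(f)\le s$ and write $P=\Pg(f)$. Discard the components with $\bff_j=\mathbf{0}$. Cut each remaining component $f_j$ into $w_j$ equal pieces $f_j/w_j$, where
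\[
w_j=1+\lfloor s\,\Pen(f_j)/P\rfloor\qquad(w_j=1\text{ if }P=0).
\]
There are at most $s+s$ pieces. After padding with zero functions and sorting by covariate, they form an element $g\in\C^{2s}$ with $Tg=\bff$ for one of our lists. Each piece has roughness at most $P/s$, and their total roughness is at most $P$. Thus $\sum_l\Pen(g_l)^2\le P^2/s$, and Lemma~\ref{lem:list} gives
\[
(\bz^\top\bff)^2\le16\big[sb\,\|\bff\|_2^2+N^2P^2\big],\qquad\text{so that}\qquad\bz^\top\bff\le4\sqrt{sb}\,\|\bff\|_2+4NP.
\]
It remains to multiply by $\sigma/n$ and recall that $b=n\rho^2$ and $N\le2nr_n^2$. \qed

\subsection{Proof of Lemma~\ref{lem:list}}\label{sec:list}

Define
\[
Q(g)=\|Tg\|_2^2+\frac{N^2}{b}\sum_{l=1}^d\Pen(g_l)^2\qquad\text{and}\qquad Z=\sup_{Q(g)\le1}(\bz^\top Tg)^2.
\]
Note that $Tg=\mathbf{0}$ whenever $Q(g)=0$. By homogeneity, it suffices to show that $\mathbb{P}(Z>8db)\le e^{-db}$.

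\medskip

\noindent\textbf{The tail of $Z$.} The quadratic form $Q$ makes $\C^d/\{Q=0\}$ an inner product space, on which the $n$ functionals $g\mapsto(Tg)_i$ are bounded. Let $\bH$ be their Gram matrix in the dual Hilbert space. Since $Z$ is the squared dual norm of $g\mapsto\sum_iz_i(Tg)_i$, we have $Z=\bz^\top\bH\bz$. Moreover, $\|Tg\|_2^2\le Q(g)$ implies $Z\le\|\bz\|_2^2$ for every $\bz$. The eigenvalues $\eta_1,\dots,\eta_n$ of $\bH$ therefore lie in $[0,1]$, and their sum is $\EE Z$. Because $(1-\eta/2)^{-1}\le1+\eta\le e^\eta$ on $[0,1]$,
\[
\EE e^{Z/4}=\prod_{i=1}^n(1-\eta_i/2)^{-1/2}\le e^{\EE Z/2}.
\]
Markov's inequality now gives $\mathbb{P}(Z>8db)\le\exp(\EE Z/2-2db)$. We are left to show that $\EE Z\le2db$.

\medskip

\noindent\textbf{The mean of $Z$.} Partition $[0,1]$ into $N$ intervals of equal length, and let $a(x)$ be the left endpoint of the interval containing $x$. Taylor's formula at $a(x)$ reads
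\begin{equation}\label{eq:taylor}
g_l(x)=p_l(x)+\int_0^1K(x,u)\,g_l^{(m)}(u)\,du,\qquad K(x,u)=\frac{(x-u)^{m-1}}{(m-1)!}\,\mathbf{1}\big(a(x)\le u\le x\big).
\end{equation}
Here $p_l$ belongs to the $mN$-dimensional space of functions that are polynomials of degree less than $m$ on each interval. The function $K(x,\cdot)$ is bounded by $N^{1-m}$ and supported on an interval of length at most $1/N$. Hence, for all $x$,
\begin{equation}\label{eq:kernel}
\|K(x,\cdot)\|_{L_2}^2\le N^{1-2m}\le N^2/n.
\end{equation}

As $p_1,\dots,p_d$ range over all such piecewise polynomials, the vectors $\big(\sum_lp_l(x_{ij_l})\big)_{i\in[n]}$ form a subspace of $\RR^n$ of dimension at most $dmN$. Let $\bPi$ be the orthogonal projection onto it, and put
\[
\bv=(\mathbf{I}-\bPi)\bz,\qquad R_l(u)=\sum_{i=1}^nv_iK(x_{ij_l},u).
\]
The vector $\bv$ is orthogonal to this subspace, so~\eqref{eq:taylor} gives
\[
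\bz^\top Tg=(\bPi\bz)^\top Tg+\bv^\top Tg=(\bPi\bz)^\top Tg+\sum_{l=1}^d\int_0^1R_l(u)\,g_l^{(m)}(u)\,du.
\]
By the Cauchy--Schwarz inequality,
\[
Z\le\|\bPi\bz\|_2^2+\frac{b}{N^2}\sum_{l=1}^d\|R_l\|_{L_2}^2.
\]
The first term has mean at most $dmN\le db$. The covariance matrix of $\bv$ is $\mathbf{I}-\bPi\preceq\mathbf{I}$, so $\EE R_l(u)^2\le\sum_iK(x_{ij_l},u)^2$. Integrating over $u$ and using~\eqref{eq:kernel}, we get $\EE\|R_l\|_{L_2}^2\le N^2$. Therefore $\EE Z\le2db$. \qed

\begin{thebibliography}{99}

\bibitem{BLT} P.~C. Bellec, G.~Lecu\'e and A.~B. Tsybakov. Towards the study of least squares estimators with convex penalty. arXiv:1701.09120, 2017.

\bibitem{BS} M.~S. Birman and M.~Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mathematics of the USSR-Sbornik}, 2:295--317, 1967.

\bibitem{BHT} A.~Buja, T.~Hastie and R.~Tibshirani. Linear smoothers and additive models. \emph{Annals of Statistics}, 17:453--510, 1989.

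\bibitem{DHL} A.~S. Dalalyan, M.~Hebiri and J.~Lederer. On the prediction performance of the Lasso. \emph{Bernoulli}, 23:552--581, 2017.

\bibitem{FGL} B.~Ferrere, F.~Gamboa and J.-M. Loubes. Minimax additive regression under unknown dependent designs. arXiv:2609.39212, 2026.

\bibitem{HMR} H.~Hazimeh, R.~Mazumder and P.~Radchenko. Grouped variable selection with discrete optimization: Computational and statistical perspectives. \emph{Annals of Statistics}, 51:1--32, 2023. arXiv:2104.07084.

\bibitem{KY} V.~Koltchinskii and M.~Yuan. Sparsity in multiple kernel learning. \emph{Annals of Statistics}, 38:3660--3695, 2010.

\bibitem{LZ} Y.~Lin and H.~H. Zhang. Component selection and smoothing in multivariate nonparametric regression. \emph{Annals of Statistics}, 34:2272--2297, 2006.

\bibitem{MGB} L.~Meier, S.~van de Geer and P.~B\"uhlmann. High-dimensional additive modeling. \emph{Annals of Statistics}, 37:3779--3821, 2009.

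\bibitem{Men} S.~Mendelson. Geometric parameters of kernel machines. In \emph{Conference on Computational Learning Theory}, pages 29--43, 2002.

\bibitem{Pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem{RWY} G.~Raskutti, M.~J. Wainwright and B.~Yu. Minimax-optimal rates for sparse additive models over kernel classes via convex programming. \emph{Journal of Machine Learning Research}, 13:389--427, 2012.

\bibitem{ST} V.~Sadhanala and R.~J. Tibshirani. Additive models with trend filtering. \emph{Annals of Statistics}, 47:3032--3068, 2019.

\bibitem{Suzuki} T.~Suzuki. PAC-Bayesian bound for Gaussian process regression and multiple kernel additive model. In \emph{Conference on Learning Theory}, PMLR 23:8.1--8.20, 2012.

\bibitem{TZ} Z.~Tan and C.-H. Zhang. Doubly penalized estimation in additive regression with high-dimensional data. \emph{Annals of Statistics}, 47:2567--2600, 2019.

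\bibitem{vdG} S.~van de Geer. \emph{Empirical Processes in M-Estimation}. Cambridge University Press, 2000.

\end{thebibliography}

\end{document}
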